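# Counting Local Minima in Multilevel Optimization: A Degree-Based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive implicit differentiation lets gradient methods search for stationary points of problems with any number of levels. We ask how many such points a problem with polynomial objectives can have. With $n$ scalar variables and cubic objectives, a single decision maker, or $n$ simultaneous players, can have at most $2^n$ nondegenerate stationary points. We prove that for an $n$-level hierarchy the maximum is $2^{\Theta(n^2/\log n)}$. This order is attained by real strict local minima of the leader's objective, even when every lower level solves a quadratic problem with second derivative one. The construction stores many numbers in the derivatives of one best response and processes them together. The matching upper bound comes from a weighted Bézout count for implicit differentiation. For objectives of degree $D\ge3$ and any fixed dimension per level, the logarithm of the maximum is $\Theta(n^2/\log n+n\log D)$.

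## 1 Introduction

In multilevel optimization, decisions are made in sequence, and each decision maker anticipates the responses of all later ones. The model describes leadership in markets, and in machine learning it describes tasks such as tuning a learner that is exposed to an attacker [15].

For two levels, the leader's gradient is obtained by differentiating the follower's optimality condition [3]. For $n$ levels, Sato, Tanaka and Takeda [15] differentiate unrolled solvers, while Gu and Chen [4] apply implicit differentiation recursively. The convergence theorems of [4] bound the average squared gradient, so in general they lead to stationary points. The experiments there compare methods by whether they become trapped in local minima.

This raises a question about the problem itself: *how many stationary points and local minima can nesting create?* For single-level polynomial optimization and for Nash equilibria, the number of complex stationary points is known as the algebraic degree [12, 13]. We know of no corresponding result for $n$ levels. Repeatedly replacing levels by their optimality conditions introduces exponentially many multipliers, so Bézout's theorem applied to that system gives only a doubly exponential bound.

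This paper determines the growth of the count with depth. We first find it exactly for three scalar levels (Section 3). The pattern there suggests about $2^{n^2/2}$ points for cubic objectives, whereas composing $n$ polynomial responses suggests $2^{O(n)}$. The answer is $2^{\Theta(n^2/\log n)}$. We prove the lower bound with unique, strongly convex lower-level responses, and the upper bound with no convexity assumption (Section 4). Two small examples follow (Section 5), and all proofs are in Appendix A.

## 2 Background

### 2.1 Counting Solutions of Polynomial Systems

Bézout's inequality states that $L$ polynomial equations in $L$ complex unknowns have at most as many isolated solutions as the product of their degrees. Equality holds if all solutions are nonsingular and the top-degree forms have no common nonzero root [2]. A polynomial of degree $D$ in $n$ variables therefore has at most $(D-1)^n$ nondegenerate stationary points. The same bound holds for the Nash conditions $\partial f_i/\partial x_i=0$.

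We will use the standard weighted form of the inequality.

**Lemma 2.1.** *Give the unknowns $y_1,\dots,y_L$ positive rational weights $w_1,\dots,w_L$. Let $P_1,\dots,P_L\in\mathbb C[y]$ have weighted degrees at most the positive rationals $e_1,\dots,e_L$. If they have finitely many common zeros, then they have at most $\prod_i e_i/w_i$.*

### 2.2 Implicit Differentiation and the Formulation of Multilevel Optimization

An instance consists of polynomials $f_1,\dots,f_n$ of degree at most $D$ in $x=(x_1,\dots,x_n)$. Each block $x_k$ has $d$ coordinates and is chosen by level $k$. Starting from $\Phi_n(x)=x$, define for $k=n,\dots,1$

$$F_k=f_k\circ\Phi_k,\qquad \Phi_{k-1}(x_{<k})=\Phi_k\big(x_{<k},r_k(x_{<k})\big),$$

where $r_k$ is the response of level $k$. Thus $\Phi_k$ completes the first $k$ decisions by the responses to them. We call $F_k$ the *reduced objective* of level $k$, and $F_1$ the *hyper-objective*. The responses can be defined globally or locally.

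**Convex instances.** A real instance is *convex* if, for $k=n,\dots,2$ and every $x_{<k}$, the function $F_k(x_{<k},\cdot)$ has a positive definite Hessian everywhere and attains its minimum. The response $r_k$ is the unique minimizer, and it is analytic. This is the setting in which the recursion of [4] computes $\nabla F_1$. No convexity is required of $F_1$.

Let $M(n,d,D)$ be the largest number of strict local minimizers of $F_1$ over convex instances.

**General instances.** Now allow complex coefficients and points. Suppose that $\Phi_k$ has been defined near $x_{\le k}$. The point $x$ *passes level $k$* if

$$\nabla_kF_k(x_{\le k})=0,\qquad \det\nabla_k^2F_k(x_{\le k})\ne0 .$$

The implicit function theorem then defines $r_k$ near $x_{<k}$, with $r_k(x_{<k})=x_k$, and the recursion continues. A *nondegenerate stationary point* is a point that passes all levels $n,\dots,1$.

Let $N(n,d,D)$ be the largest number of such points. This is the multilevel analogue of the algebraic degree.

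## 3 Stationary Points of Multilevel Optimization

### 3.1 The Count for Trilevel Optimization

For scalar levels, the multipliers can be eliminated by iterated Jacobian determinants. Their degrees roughly double from one level to the next.

**Proposition 3.1.** *For $D\ge2$,*

$$N(n,1,D)\le\prod_{j=0}^{n-1}\big(1+2^j(D-2)\big).\tag{1}$$

*For $n=3$ equality holds, so $N(3,1,D)=(D-1)(2D-3)(4D-7)$.*

A cubic trilevel problem can thus have $30$ nondegenerate complex stationary points, against $8$ under simultaneous play.

### 3.2 The Count for Multilevel Optimization

For cubic objectives, the right side of (1) is $2^{n^2/2+O(n)}$. Our main theorem shows that this overestimates the exponent by a logarithmic factor.

**Theorem 3.2.** *Fix $d\ge1$. Then $M(n,d,D)\le N(n,d,D)$ and, uniformly over $n\ge2$ and $D\ge3$, both $\log M(n,d,D)$ and $\log N(n,d,D)$ are*

$$\Theta\Big(\frac{n^2}{\log n}+n\log D\Big).$$

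**High-level idea.** Let $T(x)=x^2-2$, and write $T^K$ for its $K$-th iterate. Since $T^K(2\cos\theta)=2\cos(2^K\theta)$, this polynomial has $2^{K-1}$ nondegenerate local minima. One level can apply $T$ once, by minimizing $\frac12w^2-wT(x)$. We need each level to apply it about $n/\log n$ times on average.

Let $m=2^q$ and identify $\{1,\dots,m\}$ with $\{0,1\}^q$. A list $x_1,\dots,x_m$ is encoded by the polynomial

$$A(t)=\sum_{v\in\{0,1\}^q}x_v\,\chi_v(t),\qquad \chi_v(t)=\prod_{i=1}^q t_i^{v_i}(1-t_i)^{1-v_i}.$$

One scalar response can equal $A(t)$. Higher levels can read its coefficients, because they differentiate through it. With $O(q)$ levels they can then apply $T$ to all $m$ entries at once.

After $R$ rounds, the lower part of the hierarchy evaluates $T^R$ at $m$ independent inputs. The top levels make each input equal to the preceding output, which gives $T^{mR}$.

**Algorithm.** The lower part carries out the following operations on polynomials in the parameters $x_1,\dots,x_m$, $t_1,\dots,t_q$ and $s_1,\dots,s_q$.

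> **Algorithm 1: Joint evaluation of $T^R(x_1),\dots,T^R(x_m)$**
>
> 1. Form $A=\sum_vx_v\chi_v(t)$ by a binary tree of operations $(1-t_i)A_0+t_iA_1$.
> 2. Repeat $R$ times:
>    - (a) Obtain $\tilde A$ from $A$ by substituting $t_i=s_i$ for $i=1,\dots,q$.
>    - (b) Set $A\leftarrow A\tilde A-2$.
>    - (c) For $i=1,\dots,q$, set $A\leftarrow(1-t_i)\,A|_{t_i=s_i=0}+t_i\,A|_{t_i=s_i=1}$.
> 3. Output $A|_{t=v}$ for all $v\in\{0,1\}^q$, by a binary tree of substitutions $t_i=0$ and $t_i=1$.

## 4 Theoretical Analysis

### 4.1 Number of Levels in the Construction

A *stack* is a hierarchy of scalar levels whose objectives also depend on parameters $y$, subject to two conditions:

- Each objective has total degree at most three in the variables and parameters.
- The reduced objective of each variable $w$ is $\frac12w^2-wg+g_0$, where $g$ and $g_0$ are polynomials in $y$ and the variables above $w$.

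A stack has a unique solution for each $y$. A variable *holds* the polynomial $A$ if its value at that solution is $A(y)$ for all $y$.

**Lemma 4.1.** *Every stack can be modified so that its variables hold the same polynomials as before, and a new variable holds either of the following:*

*(a) any given expression of degree at most two in the parameters and the held polynomials, at the cost of one more level;*

*(b) $A|_{y_l=b}$, where $A$ is held and affine in $y_l$, and $b$ is a constant or a parameter, at the cost of three more levels.*

Algorithm 1 uses only these operations, which gives the lower bound.

**Theorem 4.2.** *For every $n\ge256$ there is a convex instance with $n$ scalar levels and objectives of degree at most three such that $\partial_k^2F_k\equiv1$ for all $k\ge2$, and*

$$F_1=T^K\quad\text{with}\quad K\ge\frac{n^2}{2176\log_2n}.$$

Adding $\varepsilon x_1$ to $f_1$, with $\varepsilon>0$ small, preserves the $2^{K-1}$ local minima and separates their values. All but one are then suboptimal.

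### 4.2 Upper Bound for General Cases

The doubling of degrees behind (1) is caused by relatively few quantities: the low-order derivatives of each reduced objective with respect to nearby levels. We make $e^{O(Q)}$ of these per level into new unknowns. The remaining degrees then grow by only $(1+1/Q)^2$ per level. We can afford $Q$ of order $\log n$.

**Theorem 4.3.** *For all positive integers $n,d,D,Q$,*

$$\log N(n,d,D)\le nd\Big[\log(2D)+\frac nQ+d\log4+(5d)^{5Q}\log(8Q^2)\Big].\tag{2}$$

*In particular, for $n\ge(5d)^{10}$ and $D\ge2$, with an absolute implied constant,*

$$\log N(n,d,D)=O\Big(nd\log D+\frac{n^2d\log(5d)}{\log n}\Big).$$

## 5 Examples

**Generalized Stackelberg model.** The scalar version of the market benchmark in [4] has $f_i=-x_i(1-\sum_jx_j)$. Here $D=2$, so (1) allows at most one nondegenerate stationary point at every depth. With three levels, $F_1=-x_1(1-x_1)/4$. Degree three is the first degree at which depth increases the count.

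**Two numbers through one variable.** Take parameters $y_1,y_2$ and three levels $w',w,v$, listed from top to bottom, with objectives

$$\tfrac12w'^2-w'w,\qquad \tfrac12w^2-v,\qquad \tfrac12v^2-v\big(y_1+(w-w')y_2\big).$$

The solution is $v=y_1$ and $w=w'=y_2$. Only the last objective contains the data. Its response carries $y_1$ in its value and $y_2$ in its derivative. Under simultaneous play we would have $w=w'=0$, and $y_2$ would be lost. Lemma 4.1(b) rests on this effect.

## 6 Related Work

The closest results are the algebraic degree formulas of Nie and Ranestad [12] for polynomial optimization, and their extensions to generalized Nash equilibria [13] and sparse problems [10]. McKelvey and McLennan [11] determined the largest number of regular totally mixed Nash equilibria. These works do not treat nested responses.

For hierarchies, Khan et al. [6] note that the optimality conditions contain high-order derivatives of the responses. Lee et al. [9] establish the exponential size of the full optimality system for lexicographic preferences. Jeroslow [5] and Sugishita and Carvalho [18] study the computational complexity of multilevel linear programs. Those results concern the size or difficulty of the problem rather than the number of its solutions.

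Several of our tools have precedents. Iterated Jacobians with doubling degrees appear in Khovanskii's theory of fewnomials [7]. Step 2(c) of Algorithm 1 adapts Shen's degree reduction [16], and circuits with substitution gates were studied by Poizat [14]. Evaluating one function at many inputs at a shared cost is the theme of Uhlig's mass production theorem [19]; see also [8]. Davenport and Heintz [1] reuse a subformula through alternating quantifiers to obtain doubly exponential degrees, which Theorem 4.3 rules out in our setting. Naming intermediate results before applying Bézout's inequality goes back to Strassen's degree bound [17].

## 7 Conclusion

**Summary.** For fixed degree at least three and fixed dimension per level, the largest number of nondegenerate stationary points of an $n$-level problem is $2^{\Theta(n^2/\log n)}$. The same holds for strict local minima under convex lower levels. Perfect conditioning of every lower level does not reduce this order.

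**Limitations and Future Directions.** The constants in our two exponents are far apart, and the construction exceeds $2^n$ only at depths in the thousands. The results are worst-case statements and do not describe typical real instances. When $d$ grows with $n$, in the range of Theorem 4.3, the exponents differ by a factor of order $\log(5d)$. Closing this gap and finding an exact formula for $N$ remain open.

## A Theoretical Proofs

### The proof of Lemma 2.1

Scale all $w_i$ and $e_i$ by a common factor to make them integers. Choose $b_i$ different from the $i$-th coordinate of every solution, and substitute $y_i=b_i+\zeta_i^{w_i}$. The new equations have ordinary degrees at most $e_i$. Each old solution gives exactly $\prod_iw_i$ new ones. Now apply Bézout's inequality. ∎

### The proof of Proposition 3.1

Put $J_{n+1}=1$, and define for $k=n,\dots,1$

$$P_k=\det\frac{\partial(f_k,P_{k+1},\dots,P_n)}{\partial(x_k,\dots,x_n)},\qquad J_k=\det\frac{\partial(P_k,\dots,P_n)}{\partial(x_k,\dots,x_n)}.$$

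Then $\deg P_k\le e_k$, where $e_k=D-1+\sum_{j>k}(e_j-1)$. This recursion gives $e_k=1+2^{n-k}(D-2)$.

Suppose that $x$ passes the levels $n,\dots,k+1$, that $J_{k+1}(x)\ne0$, and that the image of $\Phi_k$ is locally $\{P_{k+1}=\dots=P_n=0\}$. The vector $\partial_k\Phi_k$ begins with $k-1$ zeros followed by a one, and it is annihilated by $dP_{k+1},\dots,dP_n$. A column operation therefore gives, on that image and for any polynomial $f$,

$$\det\frac{\partial(f,P_{k+1},\dots,P_n)}{\partial(x_k,\dots,x_n)}=J_{k+1}\,\partial_k(f\circ\Phi_k).$$

Taking $f=f_k$ gives $P_k=J_{k+1}\partial_kF_k$. Taking $f=P_k$ gives $J_k=J_{k+1}^2\partial_k^2F_k$ wherever $P_k=0$. By induction, the nondegenerate stationary points are exactly the common zeros of the $P_k$ at which no $J_k$ vanishes. They are nonsingular zeros, since $J_1\ne0$. Bézout's inequality proves (1).

Let $n=3$. For $D=2$, the objectives $f_k=x_k^2$ attain the bound. For $D\ge3$, we choose $f_3,f_2,f_1$ generically, in that order. We use Bertini's theorem: on a smooth complex variety, a generic member of a linear system vanishes transversally away from the base points. It is also nonzero at any prescribed finite set of other points. A bar will denote the top-degree form.

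*Choice of $f_3$.* The polynomial $P_3=\partial_3f_3$ is generic of degree $D-1$. Hence $V=\{P_3=0\}$ is smooth, $J_3$ vanishes on at most a curve in $V$, and $x_1|_V$ has finitely many critical points, all nondegenerate. The projective curve $\bar V=\{\bar P_3=0\}$ is smooth and transverse to the line $x_1=0$.

*Choice of $f_2$.* The polynomial $P_2=\partial_2f_2\,\partial_3P_3-\partial_3f_2\,\partial_2P_3$ is linear in $f_2$. Its base points on $V$ are the critical points of $x_1|_V$. At such a point, the differential of $P_2|_V$ is the Hessian of $P_3$ in $(x_2,x_3)$, which is invertible, applied to $(-\partial_3f_2,\partial_2f_2)$. This is generically nonzero. Together with Bertini's theorem, it shows that $dP_2$ and $dP_3$ are independent along the curve $C=\{P_2=P_3=0\}$. Since the base locus is finite, $J_3$ has finitely many zeros on $C$.

By Euler's identity, $\partial_2\bar P_3$ and $\partial_3\bar P_3$ have no common zero on $\bar V$. Thus $\bar P_2$ cuts $\bar V$ transversally and away from $x_1=0$. It follows that $x_1$ is nonconstant on every component of $C$. The zeros of $J_2$ on $C$ are the critical points of $x_1|_C$, so they are also finite in number.

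*Choice of $f_1$.* The polynomials $P_1=\nabla f_1\cdot(\nabla P_2\times\nabla P_3)$ have no base point on $C$. Generically, the zeros of $P_1|_C$ are simple and avoid those of $J_2J_3$. Likewise, $\bar P_1$ is nonzero at the finitely many projective points where $\bar P_2=\bar P_3=0$. The equality case of Bézout's theorem gives $e_1e_2e_3$ solutions, all with $J_1J_2J_3\ne0$. ∎

### The proof of Lemma 4.1

(a) Let $g$ be the given expression, with each held polynomial replaced by the variable that holds it. Add a top variable $w$ with objective $\frac12w^2-wg$, which has degree at most three. No old objective contains $w$, so the old responses are unchanged. The reduced objective of $w$ has the required form, and $w$ holds the desired polynomial.

(b) Let $v$ hold $A$, and put $A'=\partial A/\partial y_l$. This polynomial does not depend on $y_l$. Add two variables above the stack, $w'$ on top and $w$ below it. In every old objective, replace $y_l$ by $y_l+w-w'$. This linear change of a parameter preserves the degrees and the form of the old reduced objectives. Given $y,w',w$, the old levels now respond with

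$$v=A(y)+(w-w')A'(y).$$

Give $w$ the objective $\frac12w^2-v$. Its reduced objective is $\frac12w^2-wA'+(w'A'-A)$, so it responds with $w=A'$ for every $w'$.

Give $w'$ the objective $\frac12w'^2-w'w$. Its reduced objective is $\frac12w'^2-w'A'$, so $w'=A'$.

At the solution $w-w'=0$, and hence every old variable holds the same polynomial as before. Finally, apply (a) to

$$A|_{y_l=b}=A+(b-y_l)A'.\qquad∎$$

### The proof of Theorem 4.2

*Correctness of Algorithm 1.* We claim that after $j$ rounds

$$A=\sum_vT^j(x_v)\chi_v(t).$$

This holds for $j=0$. If it holds for $j$, then step 2(b) produces $A(t)A(s)-2$, which is affine in each $t_i$ and each $s_i$ separately. Every operation in step 2(c) preserves this property and removes one $s_i$. The result is $\sum_v(A(v)^2-2)\chi_v(t)$, which proves the claim. In particular, every substitution in the algorithm is made in a parameter in which the polynomial is affine, and the outputs are $T^R(x_1),\dots,T^R(x_m)$.

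*Number of levels.* Apply Lemma 4.1 repeatedly, starting from the empty stack. Step 1 costs $m-1$ levels. A round uses $5q$ substitutions and $q+1$ quadratic operations, so it costs $16q+1\le17q$ levels. Step 3 costs $6(m-1)$ levels. Once the stack is built, fix the parameters $t=s=0$. We obtain a stack with parameters $x_1,\dots,x_m$ and variables $v_j$ holding $T^R(x_j)$.

*Connecting the outputs.* Place $m$ levels above this stack, with variables $x_1,\dots,x_m$ and objectives

$$f_1=v_m,\qquad f_j=\tfrac12x_j^2-x_jv_{j-1}\quad(2\le j\le m).$$

For every choice of $x_1,\dots,x_m$, the stack responds with $v_{j-1}=T^R(x_{j-1})$. Hence

$$F_j=\tfrac12x_j^2-x_jT^R(x_{j-1})\qquad(2\le j\le m).$$

It follows that $r_j=T^R(x_{j-1})$ and $F_1=T^{mR}$. The instance has at most $8m+17qR$ levels, and every lower reduced objective has second derivative one in its own variable.

*Choice of parameters.* Take $m=2^q$ with $n/32<m\le n/16$, and $R=\lfloor n/(34q)\rfloor$. Then $8m+17qR\le n$. Add idle bottom levels with objective $\frac12w^2$ to reach exactly $n$ levels. Since $q\ge4$, we have $n\ge16\cdot2^q\ge34q$, and so $R\ge n/(68q)$. Therefore $K=mR\ge n^2/(2176\log_2n)$. ∎

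### The proof of Theorem 4.3

Fix an instance. We build a square polynomial system whose solutions correspond to its nondegenerate stationary points, and then apply Lemma 2.1.

**Step 1: Unknowns and weights.** For $0\le k\le n$ put

$$\mu=1+\frac1Q,\qquad a_k=\mu^{n-k},\qquad c_k=D\mu^{n-k},\qquad \omega_k=c_ka_k\ge D.$$

Let $\xi_1,\dots,\xi_n$ be blocks of $d$ formal variables. For a monomial $\xi^\gamma$, write $a(\gamma)=\sum_i|\gamma_i|a_i$, where $|\gamma_i|$ is its degree in the block $\xi_i$.

At level $k$ we consider monomials in $\xi_1,\dots,\xi_k$. Apart from $1$ and the coordinates of $\xi_k$, they all satisfy $a(\gamma)\ge\mu a_k$, because $\mu\le2$. Call such a $\gamma$ *light* if $a(\gamma)\le5Qa_k$, and *heavy* otherwise.

The system has the following unknowns.

| Unknown | Weight of each entry |
|---|---|
| the point $x\in\mathbb C^{nd}$ | $1$ |
| a $d\times d$ matrix $h_k$ for each level $k$ | $\omega_k$ |
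| a vector $z_{k,\gamma}\in\mathbb C^d$ for each $k$ and each light $\gamma$ | $\omega_k/Q$ |

Let $\mathcal R$ be the polynomial ring in these unknowns. In this proof $\deg$ denotes weighted degree, with $\deg0=-\infty$.

**Step 2: Types of power series.** A series $\sum_\gamma P_\gamma\xi^\gamma$ over $\mathcal R$ has *type* $(c,e)$ if

$$\deg P_\gamma\le e+c\,a(\gamma)\quad\text{for all }\gamma.$$

For vectors we require this of every entry. The definition gives the following rules.

1. Sums preserve a type, and either parameter of a type may be increased.
2. A product of series of types $(c,e)$ and $(c,e')$ has type $(c,e+e')$.
3. Differentiation in a coordinate of $\xi_k$ turns type $(c,e)$ into type $(c,e+ca_k)$.
4. Type $(c,e)$ is preserved when $\xi_k$ is replaced by a series of type $(c,-ca_k)$ with no constant term.

For the last rule, note that $\xi_i$ has type $(c,-ca_i)$. After the replacement, $\xi^\gamma$ still has type $(c,-c\,a(\gamma))$ by rule 2. Each term $P_\gamma\xi^\gamma$ therefore keeps type $(c,e)$.

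**Step 3: The equations.** For $k=n,\dots,1$ we construct a vector of series $X^k\in\mathcal R[[\xi_1,\dots,\xi_k]]^{nd}$ of type $(c_k,1)$. Its coefficients involve only $x$ and the unknowns of levels greater than $k$. We start from $X^n=x+\xi$.

Given $X^k$, expand

$$G^k:=\nabla_{\xi_k}\big[f_k(X^k)\big]=g_k+H_k\xi_k+\sum_{\gamma\text{ light or heavy}}G^k_\gamma\,\xi^\gamma .$$

By rules 1–3, $G^k$ has type $(c_k,D+\omega_k)$, and hence type $(c_k,2\omega_k)$. The equations of level $k$ are

$$g_k=0,\qquad h_kH_k=I,\qquad z_{k,\gamma}=h_kG^k_\gamma\quad(\gamma\text{ light}).\tag{3}$$

Their weighted degrees are at most

$$2\omega_k,\qquad 4\omega_k,\qquad (3+5Q)\omega_k\le8Q\omega_k,\tag{4}$$

respectively.

To continue when $k\ge2$, define

$$B^k=\sum_{\gamma\text{ light}}z_{k,\gamma}\,\xi^\gamma+\sum_{\gamma\text{ heavy}}h_kG^k_\gamma\,\xi^\gamma .$$

We claim that $B^k$ has type $(c_{k-1},-c_{k-1}a_k)$. For light $\gamma$,

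$$\deg z_{k,\gamma}=\frac{\omega_k}{Q}\le c_{k-1}(\mu-1)a_k\le c_{k-1}\big(a(\gamma)-a_k\big).$$

For heavy $\gamma$,

$$(c_{k-1}-c_k)\,a(\gamma)=\frac{c_k\,a(\gamma)}{Q}>5\omega_k\ge3\omega_k+c_{k-1}a_k,$$

and therefore

$$\deg\big(h_kG^k_\gamma\big)\le3\omega_k+c_k\,a(\gamma)\le c_{k-1}\big(a(\gamma)-a_k\big).$$

This proves the claim.

The series $B^k$ has no constant term and no term that is linear in $\xi_k$ alone. Hence the equation

$$\rho=-B^k(\xi_{<k},\rho)$$

has a unique solution $\rho^k\in\mathcal R[[\xi_{<k}]]^d$ without constant term. It is obtained by iterating from $\rho=0$, with each iteration fixing one more order. By rule 4, every iterate has type $(c_{k-1},-c_{k-1}a_k)$, and so does $\rho^k$. Set

$$X^{k-1}=X^k(\xi_{<k},\rho^k).$$

Rules 1 and 4 show that $X^{k-1}$ has type $(c_{k-1},1)$, as required.

**Step 4: The solutions.** Give the unknowns numerical values. We show by descending induction that the equations of levels $n,\dots,k+1$ are solvable for a given $x$ exactly when $x$ passes those levels. In that case they determine the unknowns of those levels uniquely, and $X^k$ becomes the Taylor series of $\Phi_k$ at $x_{\le k}$.

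This is clear for $k=n$. Assume it for $k$. Then $g_k$ and $H_k$ become $\nabla_kF_k(x_{\le k})$ and $\nabla_k^2F_k(x_{\le k})$. Thus (3) is solvable exactly when $x$ passes level $k$, and it determines $h_k$ and all $z_{k,\gamma}$. When (3) holds,

$$\xi_k+B^k=H_k^{-1}G^k .$$

So $\rho^k$ is the unique formal solution of $G^k(\xi_{<k},\rho)=0$ without constant term. This is the Taylor series of $r_k-x_k$, which completes the induction.

The solutions of the whole system are therefore in bijection with the nondegenerate stationary points. These points are isolated from one another, by the uniqueness statement of the implicit function theorem applied at levels $n,\dots,1$ in turn. The solution set is thus a countable complex algebraic set, and so it is finite.

**Step 5: The number of light indices.** Put $\theta=1/(4d)$. A light $\gamma$ satisfies $1\le\theta^{a(\gamma)/a_k-5Q}$. Summing over all $\gamma$, the number of light indices at any level is at most

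$$\theta^{-5Q}\prod_{j\ge0}\big(1-\theta^{\mu^j}\big)^{-d}.$$

Since $\mu^j\ge1+\lfloor j/Q\rfloor$, we have $\sum_j\theta^{\mu^j}\le2Q\theta$. Using $-\log(1-y)\le2y$ on $[0,\frac12]$, the infinite product is at most $e^{4dQ\theta}=e^Q$. The number of light indices is therefore at most

$$\big(e(4d)^5\big)^Q\le(5d)^{5Q}=:\Lambda .$$

**Step 6: The count.** Pair the three groups of equations in (3) with the unknowns $x_k$, $h_k$ and $z_{k,\gamma}$, respectively. By (4), the ratios of degree to weight are at most $2\omega_k$, $4$ and $8Q^2$. Lemma 2.1 bounds the number of solutions by

$$\prod_{k=1}^n(2\omega_k)^d\cdot4^{nd^2}(8Q^2)^{nd\Lambda}=(2D)^{nd}\,\mu^{dn(n-1)}\,4^{nd^2}(8Q^2)^{nd\Lambda}.$$

Since $\log\mu\le1/Q$, this proves (2).

For $n\ge(5d)^{10}$, take $Q=\lfloor\log n/(10\log(5d))\rfloor$. Then $Q\ge\log n/(20\log(5d))$ and $d\le\Lambda\le\sqrt n$. The last two terms in the bracket of (2) are $O(\sqrt n\log\log n)$, which gives the second statement. ∎

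### The proof of Theorem 3.2

*Comparison of $M$ and $N$.* Take finitely many strict local minimizers of $F_1$ in a convex instance. Surround them by disjoint closed balls, each with larger values on its boundary than at its center. By Sard's theorem, $\nabla F_1$ has arbitrarily small regular values $b$. Replacing $f_1$ by $f_1-b^\top x_1$ leaves all lower responses unchanged. For small $b$, the new hyper-objective has an interior minimizer in each ball, and its Hessian there is invertible. Each of these minimizers gives a nondegenerate stationary point. Hence $M\le N$.

*Upper bound.* Apply Theorem 4.3. For the finitely many $n<(5d)^{10}$, use (2) with $Q=1$.

*Lower bound.* Summing $d$ copies of a scalar instance in disjoint variables gives $M(n,d,D)\ge M(n,1,D)^d$. It therefore suffices to treat $d=1$.

Let $C_e$ be the Chebyshev polynomial with $C_e(\cos\theta)=\cos(e\theta)$. Take

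$$f_1=C_D(x_n),\qquad f_k=\tfrac12x_k^2-x_kC_{D-1}(x_{k-1})\quad(k\ge2).$$

This instance is convex, and $F_1=C_e$ with $e=D(D-1)^{n-1}$. It has $\lfloor e/2\rfloor\ge(D-1)^{n-1}$ strict local minimizers. Thus $\log M=\Omega(n\log D)$, which also dominates $n^2/\log n$ up to a constant when $n<256$.

For $n\ge256$, Theorem 4.2 gives $M\ge2^{K-1}$, so $\log M=\Omega(n^2/\log n)$. The larger of the two lower bounds is at least half their sum. ∎
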